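# When is the local analysis of a semidefinite programming based approximation algorithm tight?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The guarantee of a rounding algorithm is normally proved one constraint at a time. Alon, Sudakov and Zwick asked whether such a local analysis is always tight, and whether it is tight for the MAX 2-SAT and MAX DI-CUT algorithms of Feige and Goemans. We characterize the true performance ratio of every continuous local rounding of the basic semidefinite relaxation of every finite constraint satisfaction problem, when the relaxation is solved to an arbitrarily small additive error. It is the best bound given by a local analysis with one extra term, which expresses that the solution being rounded cannot be improved. The extra term is needed. Hyperplane rounding of the relaxation with triangle inequalities has performance ratio exactly $0.91226\ldots$ for MAX 2-SAT and exactly $5/6$ for MAX DI-CUT, while its local ratios are $0.87856\ldots$ and $0.79607\ldots$. The bounds $0.931$ and $0.859$ of Feige and Goemans, on the other hand, are tight up to $0.0002$ and $0.002$.

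## 1 Introduction

Goemans and Williamson [GW95] showed that rounding a semidefinite relaxation with a random hyperplane approximates MAX CUT and MAX 2-SAT within $0.87856\ldots$, and MAX DI-CUT within $0.79607\ldots$. Their analysis is *local*. It compares the probability that a single constraint is satisfied with the contribution of that constraint to the relaxation, for the worst possible position of its vectors. Feige and Goemans [FG95] added triangle inequalities to the relaxation. These alone do not improve the local ratios, so they also rotated the vectors before rounding, and obtained $0.931$ for MAX 2-SAT and $0.859$ for MAX DI-CUT.

A local analysis may be too pessimistic for two reasons. It compares the algorithm with the relaxation rather than with the optimum, and it allows positions of the vectors that may never prevail in an optimal solution. For MAX CUT nothing is lost, as shown by Karloff [Kar99] and by Alon and Sudakov [AS00]. Alon, Sudakov and Zwick [ASZ01] extended this to every relative size of the maximum cut, and to the outward rotation algorithms of [Zwi99] for MAX CUT and MAX NAE-{3}-SAT. They closed with two questions. Is there a natural algorithm whose local analysis is not tight? Are the analyses of Feige and Goemans tight?

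Later work concentrated on the *best* rounding of a relaxation. Feige and Schechtman [FS02] and O'Donnell and Wu [OW08] settled the case of MAX CUT. Raghavendra [Rag08] showed that, assuming the Unique Games Conjecture, the best ratio for any constraint satisfaction problem is the integrality ratio of its basic relaxation. For MAX 2-SAT this is the ratio $0.940\ldots$ of Lewin, Livnat and Zwick [LLZ02] (see [Aus07], [BHZ24]), and for MAX DI-CUT it is $0.874\ldots$ [BHPZ23]. These results do not tell us how well a *given* algorithm performs.

In this paper we answer this for every continuous local rounding of the basic relaxation, over any finite domain. The first possible loss never occurs. The second one does, and it can be described completely. A *move* is a rule that turns any solution of the relaxation into another one, by treating each variable separately. We show that a distribution of local positions is approached by nearly optimal solutions if and only if no move improves it on average. For every such distribution we construct matching instances, whose solutions satisfy all valid constraints. Dually, the true performance ratio is the supremum of the bounds obtained by adding to the local analysis a multiple of the gain of one move.

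We then answer the first question of [ASZ01], and the example is hyperplane rounding itself. With the triangle inequalities, its performance ratio is exactly $\frac{3}{2\pi}\arccos(-\frac13)=0.91226\ldots$ for MAX 2-SAT and exactly $5/6$ for MAX DI-CUT. The worst instances are a single clause and a directed path with two arcs. Without triangle inequalities we do not determine the ratios, but we show that the bound of [GW95] for MAX 2-SAT is not tight there either. For the second question we give two small instances with no integrality gap. On them, every rotation function of the kind used in [FG95] achieves less than $0.9312$ and $0.8608$, respectively. This settles the second question up to errors of $0.0002$ and $0.002$.

Our general instances are dictatorship tests, as in [OW08] and [Rag08], and they descend from the graphs of [Kar99] and [AS00]. Moves are vector valued relatives of the polymorphisms used in [BR15]. What we add is a bound on the semidefinite value of such a test, and the use of optimality to improve the guarantee of a fixed algorithm.

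Section 2 contains the definitions, and Section 3 the general characterization. Section 4 deals with hyperplane rounding and Section 5 with the algorithms of Feige and Goemans. Section 6 lists some open problems.

As in [ASZ01], performance refers to the expected value of the output, and the solver may return any (nearly) optimal solution. Our results use no complexity assumption. They do not improve the best known approximation ratio of either problem.

## 2 Local algorithms and their local analysis

A *constraint satisfaction problem* is given by a finite domain $Q$ and a finite set of payoff functions $P:Q^k\to[0,1]$, none identically zero. The arity $k$ may depend on $P$, and $r$ denotes the largest arity. An instance $I$ is a list of constraints $C=(P,i_1,\ldots,i_k)$, each on distinct variables from a set $V$, with weights $w_C\ge0$ of sum 1. The largest total payoff of an assignment is $OPT(I)$. A random assignment shows that $OPT(I)\ge\delta_0$, where $\delta_0>0$ is the least average of a payoff function.

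A solution $\sigma$ of the *basic relaxation* consists of a unit vector $v_0$, vectors $v_{i,a}$ ($i\in V$, $a\in Q$) with $\sum_a v_{i,a}=v_0$, and a distribution $\mu_C$ on $Q^k$ for each constraint, such that

$$\langle v_{i_s,a},v_{i_t,b}\rangle=\Pr_{z\sim\mu_C}[z_s=a,\ z_t=b]\qquad\text{for all } s,t,a,b. \tag{1}$$

Its value is $\sum_C w_C\,E_{\mu_C}P$, and the largest value is $SDP(I)$. A solution is *$\epsilon$-optimal* if its value is at least $SDP(I)-\epsilon$. Any distribution on assignments gives a solution, which we call a *mixture*. A linear constraint on solutions is *valid* if all assignments satisfy it, so mixtures satisfy all valid constraints.

A *configuration* is a pair $c=(P,\mu)$, where $\mu$ is a distribution on $Q^k$, and we put $\mathrm{val}(c)=E_\mu P$. The configurations form a compact space $\mathcal C$. The *profile* of $\sigma$ is the distribution of $c_C=(P,\mu_C)$ when $C$ is chosen according to the weights. We write $E_\sigma$ for expectation over the profile.

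A rounding algorithm is *local* if the expected payoff of each constraint $C$ is $R(c_C)$, for a fixed function $R:\mathcal C\to[0,1]$. It is *continuous* if $R$ is. Hyperplane rounding, with or without a fixed outward rotation, is local and continuous. The *local ratio* and the *performance ratio* are

$$\mathrm{loc}(R)=\inf_{\mathrm{val}(c)>0}\frac{R(c)}{\mathrm{val}(c)},\qquad \mathrm{ratio}(R)=\lim_{\epsilon\to0}\ \inf_{I,\ \sigma\ \epsilon\text{-optimal}}\frac{E_\sigma R}{OPT(I)} .$$

The local analysis is the inequality $\mathrm{ratio}(R)\ge\mathrm{loc}(R)$.

Suppose that $Q=\{0,1\}$ and $r=2$. The vectors $v_i=v_{i,1}-v_{i,0}$ are then unit vectors, and the basic relaxation is that of [GW95] with the triangle inequalities on $v_0,v_i,v_j$ added for each constraint. A negated variable has the vector $-v_i$. Hyperplane rounding makes a literal true if a random hyperplane does not separate its vector from $v_0$. Two unit vectors with inner product $1-2p$ are separated with probability

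$$h(p)=\arccos(1-2p)/\pi .$$

Let $x,y$ be the literals of a constraint. Put $p_1=\Pr[x=1]$, $p_2=\Pr[y=1]$, $p_3=\Pr[x\ne y]$ and $p_4=1-p_3$, all with respect to its local distribution. Then

$$x\vee y:\qquad 2\,\mathrm{val}=p_1+p_2+p_3,\qquad 2R=h(p_1)+h(p_2)+h(p_3), \tag{2}$$

$$x\wedge y:\qquad 2\,\mathrm{val}=p_1+p_2+p_4-1,\qquad 2R=h(p_1)+h(p_2)+h(p_4)-1. \tag{3}$$

A unit clause is the case $x=y$ of (2). An arc from $i$ to $j$ in MAX DI-CUT is the constraint $x_i\wedge\bar x_j$.

The local ratios are computed in [GW95]. For (2) the ratio is $\alpha_{GW}=\min h(p)/p=0.87856\ldots$, attained at $p_1=p_2=t_0=0.84458\ldots$ and $p_3=0$. For (3) it is $0.79607\ldots$, attained at $p_1=p_2=p_4\approx0.79$. Both configurations satisfy the triangle inequalities.

## 3 Worst case instances for general local algorithms

Let $W_m=Q^m\times\{1,\ldots,m\}$. An element of $W_m$ is a *string* together with a *tag*. For a configuration $c=(P,\mu)$, define a random tuple $X(c)=(X_1,\ldots,X_k)\in W_m^k$ as follows. Draw $z^1,\ldots,z^m$ independently from $\mu$. The string of $X_s$ is $(z^1_s,\ldots,z^m_s)$, and the tags are independent and uniform.

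A *move* $M$ of order $m$ consists of a unit vector $u_0$, vectors $u_{x,a}$ ($x\in W_m$, $a\in Q$) with $\sum_a u_{x,a}=u_0$, and distributions $\nu_{P,x_1,\ldots,x_k}$ on $Q^k$ that satisfy (1) with these vectors. There is one distribution for every $P$ and every tuple in $W_m^k$, with repetitions allowed. For example, any distribution on functions from $W_m$ to $Q$ is a move. Let $\mathrm{val}_M(c)$ be the expectation of $P$ when we draw $X(c)$ and then draw from $\nu_{P,X(c)}$. This is a polynomial in $\mu$, so it is continuous on $\mathcal C$.

Call a probability distribution $\mathcal D$ on $\mathcal C$ *stationary* if $E_{\mathcal D}\mathrm{val}_M\le E_{\mathcal D}\mathrm{val}$ for every move $M$. The main result of this section is the following.

**Theorem 3.1** *For every constraint satisfaction problem and every continuous local algorithm,*

$$\mathrm{ratio}(R)\;=\;\min_{\mathcal D\text{ stationary}}\frac{E_{\mathcal D}R}{E_{\mathcal D}\mathrm{val}}\;=\;\sup\alpha ,$$

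*where the supremum is over all $\alpha\ge0$ for which there are a move $M$ and a number $\lambda\ge0$ such that*

$$R(c)+\lambda\big(\mathrm{val}_M(c)-\mathrm{val}(c)\big)\ \ge\ \alpha\,\mathrm{val}(c)\qquad\text{for all }c\in\mathcal C. \tag{4}$$

The usual local analysis is the case $\lambda=0$. We need two lemmas.

Given a solution $\sigma$ of $I$, let $I^m_\sigma$ be the following instance on the variables $V\times W_m$. For each constraint $C=(P,i_1,\ldots,i_k)$ of $I$ and each $x\in W_m^k$, it has the constraint $(P,(i_1,x_1),\ldots,(i_k,x_k))$, with weight $w_C\Pr[X(c_C)=x]$.

**Lemma 3.2** *For every solution $\sigma$ we have $SDP(I^m_\sigma)\le SDP(I)$. In particular, $E_\sigma\mathrm{val}_M\le SDP(I)$ for every move $M$.*

**Proof.** Assign independent uniform tags to the variables of $I$. Let $e_{i,g}$ be the indicator of the event that $i$ gets the tag $g$, viewed as a vector in $L^2$ of this probability space. For $x=(a_1,\ldots,a_m;g)\in W_m$ put

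$$y_{i,x}=v_{i,a_1}\otimes\cdots\otimes v_{i,a_m}\otimes e_{i,g}.$$

The sum $y_0=\sum_x y_{i,x}$ is a unit vector that does not depend on $i$. By (1), for every constraint $C$ and all positions $s,t$,

$$\langle y_{i_s,x},y_{i_t,x'}\rangle=\Pr[X_s=x,\ X_t=x'],\qquad\text{where }X=X(c_C).$$

Take any solution of $I^m_\sigma$, with vectors $u_0,u_{(i,x),a}$ and distributions $\nu_{C,x}$. Define

$$v'_0=y_0\otimes u_0,\qquad v'_{i,a}=\sum_x y_{i,x}\otimes u_{(i,x),a},\qquad \mu'_C=E\,\nu_{C,X(c_C)} .$$

Then $\sum_a v'_{i,a}=v'_0$, and

$$\langle v'_{i_s,a},v'_{i_t,b}\rangle=E\,\langle u_{(i_s,X_s),a},u_{(i_t,X_t),b}\rangle=\Pr_{z\sim\mu'_C}[z_s=a,\ z_t=b].$$

This is a solution of $I$ with the same value, which proves the first claim. A move $M$ of order $m$ gives a solution of $I^m_\sigma$ that ignores $i$, and its value is $E_\sigma \mathrm{val}_M$. $\square$

**Lemma 3.3** *Let $\mathcal D$ be stationary and let $m\ge r$. There is an instance $I_m$ with $SDP(I_m)\le E_{\mathcal D}\mathrm{val}+r^2/m$ that has $m$ assignments, each of value $E_{\mathcal D}\mathrm{val}$. The profile of their uniform mixture tends weakly to $\mathcal D$ as $m\to\infty$.*

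**Proof.** The variables are the elements of $W_m$, and every constraint on distinct variables is listed. The weights are the probabilities in the following experiment. Draw $c=(P,\mu)$ from $\mathcal D$, draw $X(c)$ conditioned on its tags being distinct, and output $(P,X(c))$.

Any solution of $I_m$ extends to a move $M$. Indeed, for a tuple with repetitions, take a listed constraint with the same $P$ that contains all its entries, and read their values off the local distribution of that constraint. The tags of $X(c)$ fail to be distinct with probability at most $r^2/m$. Hence the value of the solution is at most $E_{\mathcal D}\mathrm{val}_M+r^2/m\le E_{\mathcal D}\mathrm{val}+r^2/m$.

The $j$-th assignment gives each variable the $j$-th letter of its string. It assigns $z^j$ to the tuple $X(c)$, so its value is $E_{\mathcal D}\mathrm{val}$. In the uniform mixture, the local distribution of this tuple is the empirical distribution of $z^1,\ldots,z^m$. Its expected $\ell_1$ distance from $\mu$ is at most $\sqrt{|Q|^r/m}$. $\square$

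**Proof of Theorem 3.1.** The stationary distributions form a weakly compact set. This set is not empty. If $c^*=(P,\mu)$ and $\mu$ is concentrated on a maximizer of $P$, then $\mathrm{val}_M(c^*)\le \mathrm{val}(c^*)$ for every $M$.

A uniformly random function on $W_m$ is a move with $\mathrm{val}_M\ge(1-r^2/m)\delta_0$. So every stationary $\mathcal D$ has $E_{\mathcal D}\mathrm{val}\ge\delta_0$, and the minimum in the theorem exists. Denote it by $\alpha_1$, and denote the supremum by $\alpha_2$.

Suppose that (4) holds and that $\sigma$ is $\epsilon$-optimal. By Lemma 3.2, $E_\sigma(\mathrm{val}_M-\mathrm{val})\le\epsilon$. Averaging (4) gives $E_\sigma R\ge\alpha\,OPT(I)-(\alpha+\lambda)\epsilon$. Thus $\mathrm{ratio}(R)\ge\alpha_2$.

Next apply Lemma 3.3 to a minimizing $\mathcal D$. The mixtures are $r^2/m$-optimal, $OPT(I_m)\ge E_{\mathcal D}\mathrm{val}$, and by continuity the expected output tends to $E_{\mathcal D}R$. Thus $\mathrm{ratio}(R)\le\alpha_1$.

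It remains to prove that $\alpha_2\ge\alpha_1$. Clearly $\alpha_2\ge0$. Let $0\le\alpha<\alpha_1$, and put $g_0=R-\alpha\,\mathrm{val}$. No distribution on $\mathcal C$ satisfies both $Eg_0\le0$ and $E(\mathrm{val}_M-\mathrm{val})\le0$ for all $M$. By compactness, this is already so for finitely many moves $M_1,\ldots,M_n$. Put $g_j=\mathrm{val}_{M_j}-\mathrm{val}$.

The vectors $(Eg_0,\ldots,Eg_n)$ form a compact convex set that misses the non-positive orthant. A separating hyperplane gives $\lambda_0,\ldots,\lambda_n\ge0$ with $\sum_j\lambda_jg_j(c)>0$ for all $c$. Taking $c=c^*$ shows that $\lambda_0>0$, and we scale so that $\lambda_0=1$.

A move of order $m$ can be viewed as a move whose order is any multiple of $m$, by ignoring the extra letters and reducing tags modulo $m$. A convex combination of moves of the same order is a move, by taking direct sums of the vectors. Hence $\sum_{j\ge1}\lambda_jg_j=\lambda(\mathrm{val}_M-\mathrm{val})$ for a single move $M$, and (4) holds. $\square$

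**Corollary 3.4** *(i) A distribution is a weak limit of profiles of $\epsilon$-optimal solutions, with $\epsilon\to0$, if and only if it is stationary.*

*(ii) The local analysis of a continuous local algorithm is tight if and only if some stationary distribution is supported on $\{c: R(c)=\mathrm{loc}(R)\,\mathrm{val}(c)\}$.*

*(iii) Adding valid constraints to the relaxation never increases the performance ratio of a continuous local algorithm.*

**Proof.** Part (i) follows from the two lemmas and the continuity of $\mathrm{val}_M$. Part (ii) follows from the theorem, since $R-\mathrm{loc}(R)\,\mathrm{val}\ge0$ on $\mathcal C$. For (iii), the mixtures of Lemma 3.3 stay feasible and $r^2/m$-optimal in the stronger relaxation. $\square$

Consider MAX CUT, and a distribution on unbiased configurations, which we describe by their correlation $\rho$. The operator that takes $X_1$ to $X_2$ has the eigenvalues $E\rho^j$, for $0\le j\le m$, and $0$. The value of a move is bounded by means of the smallest of them, and the bound is approached by parities and by random functions. So the distribution is stationary if and only if $E\rho\le0$ and $E\rho\le E\rho^j$ for all $j$. Every distribution with non-positive mean on two points $\eta<0$ and $1$ passes this test. These are the profiles constructed in [ASZ01].

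An integrality gap can also be removed with no error at all.

**Proposition 3.5** *If $\sigma$ is an optimal solution of $I$, then $J=I^1_\sigma$ satisfies $OPT(J)=SDP(J)=SDP(I)$, and $J$ has an optimal solution with the same profile as $\sigma$.*

**Proof.** The variables of $J$ are pairs $(i,a)$ with $a\in Q$. The assignment $(i,a)\mapsto a$ has value $SDP(I)$, so the equalities follow from Lemma 3.2. Giving $(i,a)$ the vectors of $i$, and each constraint the distribution of the constraint it came from, yields the required solution. $\square$

## 4 Hyperplane rounding for MAX 2-SAT and MAX DI-CUT

Let $\beta=\frac32h(\frac23)=0.912260\ldots$. This constant is familiar from satisfiable instances of MAX NAE-{3}-SAT (see [Zwi98]). Here it applies to all instances.

**Theorem 4.1** *Hyperplane rounding of the basic relaxation has performance ratio exactly $\beta$ for MAX 2-SAT, and exactly $5/6$ for MAX DI-CUT and for MAX 2-AND.*

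We prove inequalities of the form (4). In place of a move we use a simpler operation that looks directly at the marginals. For $0<\tau<1/2$, *freezing at $\tau$* makes every literal of probability at most $\tau$ false, and its negation true. Their vectors become $\mp v_0$, and the local distributions are overwritten accordingly. The result is again a solution. Let $\Delta_\tau(c)$ be the resulting change in the value of a configuration $c$.

Let $K:[0,1]\to[0,\infty)$ be continuous, non-increasing and zero on $[1/2,1]$. Let $\kappa$ be the measure on $(0,1/2)$ that gives each interval $(p,1/2)$ the mass $K(p)$. Put

$$\Delta=\int\Delta_\tau\,d\kappa(\tau),\qquad \Phi(p)=(1-p)K(1-p)-pK(p).$$

From now on the literals are named so that $p_1\ge p_2$.

**Lemma 4.2** *If $\sigma$ is $\epsilon$-optimal, then $E_\sigma\Delta\le K(0)\epsilon$. For a clause $x\vee y$, with $s=\Pr[x=0,y=1]$,*

$$\Delta=\Phi(p_1)-s\max\{K(1-p_1),K(p_2)\}. \tag{5}$$

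*For a conjunction $x\wedge y$, we have $\Delta\ge\Phi(p_2)$ and $\Delta\ge-K(0)\,\mathrm{val}$.*

**Proof.** The first claim holds because $E_\sigma\Delta_\tau\le\epsilon$ for every $\tau$. A literal of probability $p$ is frozen to false on a set of thresholds of measure $K(p)$, and to true on a set of measure $K(1-p)$. If $y$ is frozen to true then so is $x$. If $x$ is frozen to false then so is $y$.

A clause has value $p_1+s$. It gains $1-p_1-s$ when $x$ is frozen to true. It loses $s$ when $y$ is frozen to false and $x$ is not frozen to true. It loses a further $p_1$ when $x$ is frozen to false. Integrating gives (5).

A conjunction has value at most $p_2$. It gains at least $1-p_2$ when $y$ is frozen to true, and it loses its value when $y$ is frozen to false. In the remaining cases it loses nothing. $\square$

The function $h$ satisfies $h(1-p)=1-h(p)$ and $h'(p)=1/(\pi\sqrt{p(1-p)})\ge2/\pi$. It is concave on $[0,1/2]$ and convex on $[1/2,1]$. We use the values

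$$h(\tfrac1{16})=0.1608\ldots,\qquad h(\tfrac18)=0.2300\ldots,\qquad h(\tfrac14)=\tfrac13,\qquad h(\tfrac13)=0.3918\ldots.$$

For $A>2/\pi$, the minimum $g(A)$ of $h(p)-Ap$ on $[1/2,1]$ is attained where $\pi^2A^2p(1-p)=1$. Substituting gives

$$g(\beta)=-0.0286\ldots,\quad g(\beta+0.3)=-0.2979\ldots,\quad g(\tfrac56)=0.0377\ldots,\quad g(1.46)=-0.5305\ldots. \tag{6}$$

**Lemma 4.3** *For a suitable $K$, every clause satisfies $R+\Delta\ge\beta\,\mathrm{val}$.*

**Proof.** Let $\varphi(p)=\min\{0.3p,\ 0.03,\ (\frac13-p)/4\}$ for $p\le\frac13$, and let $\varphi(p)=0$ for larger $p$. Take $K(p)=\varphi(p)/p$, with $K(0)=0.3$. Then $\Phi(p)=\varphi(1-p)-\varphi(p)$, so $\Phi$ is $0.3$-Lipschitz and $|\Phi|\le0.03$.

Put $S(p)=h(p)-\beta p$. Then $S(\frac23)=0$, and $\ell=-S'(\frac23)=0.2370\ldots$. Also $S(\frac18)>0.116$, $S(\frac14)>0.105$ and $S(\frac13)>0.087$. We claim the following.

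(a) $S(p)\ge\ell(\frac23-p)$ on $[\frac13,1]$.

(b) $S(p)\ge0.9p$ on $[0,\frac18]$.

(c) $S(p)>0.087$ and $S(p)\ge2\varphi(p)+0.03$ on $[\frac18,\frac13]$.

(d) $S(p)+\Phi(p)\ge0$ on $[0,1]$. In particular $S\ge-0.03$.

On $[\frac12,1]$, (a) is a tangent inequality. On $[\frac13,\frac12]$ it follows by concavity, since it holds at both ends. Concavity also gives (b) and (c). For the second part of (c), use $\varphi\le0.03$ on $[\frac18,\frac14]$ and $\varphi\le\frac1{48}$ on $[\frac14,\frac13]$. On $[0,\frac23]$, (d) follows from (a), (b) and (c). On $[\frac23,1]$ it says that $S(p)$ is at least each of $-0.3(1-p)$, $-0.03$ and $-(p-\frac23)/4$. The first two bounds follow from (6), and the third from (a).

By (2), we have to show that $G=S(p_1)+S(p_2)+S(p_3)+2\Delta$ is non-negative.

*Case 1: $m=\min\{p_2,p_3\}\le\frac18$.* Let $m'$ be the other one of $p_2,p_3$. Then $s\le m$ and $|m'-p_1|\le m$. By (5), (b) and (d),

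$$G\ \ge\ -\Phi(p_1)-\Phi(m')+0.9m+2\Phi(p_1)-0.6m\ =\ \Phi(p_1)-\Phi(m')+0.3m\ \ge\ 0 .$$

In the remaining cases $p_1,p_2,p_3>\frac18$.

*Case 2: $K(p_2)\le K(1-p_1)$.* Then $K(p_1)\le K(1-p_1)$, which forces $K(p_1)=0$. So (5) gives $\Delta=K(1-p_1)(1-\mathrm{val})\ge0$. If some $p_i$ is at most $\frac13$, then $G\ge0.087-0.06>0$. Otherwise (a) gives $G\ge\ell(2-p_1-p_2-p_3)\ge0$.

*Case 3: $K(p_2)>K(1-p_1)$.* Then $p_2<\frac13$. As $s\le p_2$,

$$G\ \ge\ \big(S(p_1)+2\Phi(p_1)\big)+\big(S(p_2)-2\varphi(p_2)\big)+S(p_3).$$

The first term is non-negative, by (c) if $p_1\le\frac13$, and otherwise by (d) and $\Phi(p_1)\ge0$. The second is at least $0.03$ by (c), and the third is at least $-0.03$. $\square$

**Lemma 4.4** *For a suitable $K$, every conjunction satisfies $R+\Delta\ge\frac56\mathrm{val}$.*

**Proof.** Now put $S(p)=h(p)-\frac56p$. Then $S(p)+S(1-p)=\frac16$ and $S(\frac34)=\frac1{24}$. Let $\ell=-S'(\frac34)=\frac56-\frac4{\pi\sqrt3}=0.0982\ldots$, and define

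$$\psi(p)=\tfrac12\Big(S(p)-\tfrac1{12}+\ell\big(\tfrac12-p\big)\Big),\qquad\text{so that }\ \psi(1-p)=-\psi(p).$$

Let $K(p)=\psi(p)/p$ on $[\frac18,\frac12]$, and let $K(p)=K(\frac18)=0.3175\ldots$ on $[0,\frac18]$. By concavity, $p\psi'(p)-\psi(p)$ is non-increasing on $[\frac18,\frac12]$. It is negative at $\frac18$, where $\psi'=0.0154\ldots$ and $\psi=0.0396\ldots$. Hence $K$ is non-increasing, and $K(\frac12)=0$. Note that $\Phi=-\psi$ on $[\frac18,\frac78]$. By (3),

$$2\big(R-\tfrac56\mathrm{val}\big)=S(p_1)+S(p_2)+S(p_4)-\tfrac16 . \tag{7}$$

*Case 1: $m=\min\{p_2,p_4\}\le\frac18$.* We show that $R\ge1.2\,\mathrm{val}$. This suffices, since $\Delta\ge-K(0)\,\mathrm{val}$ and $\frac56+K(0)<1.2$.

Write $v=\mathrm{val}$, and write the three numbers $p_1,p_2,p_4$ as $m$, $a$ and $1-b$. Each of the three is at least $v$. By (3),

$$2R=h(m)+h(a)-h(b),\qquad a-b=2v-m .$$

If $v\ge m/2$, then

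$$2R\ \ge\ h(m)+\tfrac2\pi(2v-m)\ \ge\ \big(8h(\tfrac18)-\tfrac2\pi\big)m+\tfrac4\pi v\ \ge\ \big(8h(\tfrac18)+\tfrac2\pi\big)v\ \ge\ 2.4v .$$

If $v<m/2$, then $[a,b]$ is a subinterval of $[v,1-v]$ of length $m-2v$. Since $h'$ is convex and symmetric about $\frac12$, the increment of $h$ on such an interval is largest when the interval starts at $v$. So $h(b)-h(a)\le h(m-v)-h(v)$, and $2R\ge h(v)\ge16h(\frac1{16})v\ge2.4v$.

*Case 2: $\frac18<p_2\le\frac78$ and $p_4>\frac18$.* The tangent inequality $S(p)\ge\frac1{24}-\ell(p-\frac34)$ holds on $[\frac12,1]$. It also holds at $\frac18$, where the two sides are $0.125\ldots$ and $0.103\ldots$. By concavity it holds on all of $[\frac18,1]$.

Since $\Pr[x=0,y=1]\ge0$, we have $p_1+p_4\le1+p_2$. Therefore $S(p_1)+S(p_4)\ge\frac1{12}+\ell(\frac12-p_2)$. Now (7) and Lemma 4.2 give

$$R-\tfrac56\mathrm{val}\ \ge\ \psi(p_2)\ =\ -\Phi(p_2)\ \ge\ -\Delta .$$

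*Case 3: $p_2=1-p$ with $p<\frac18$.* Then $p_1,p_4>\frac34$, so $S(p_1),S(p_4)\ge0.0377$ by (6). Also $\Delta\ge\Phi(p_2)=K(0)p$. By (7),

$$2\big(R-\tfrac56\mathrm{val}+\Delta\big)\ \ge\ 0.0754-S(p)+2K(0)p\ \ge\ 0.0754-\big(h(p)-1.46p\big).$$

By the symmetry of $h$ and by (6), $h(p)-1.46p\le1-1.46-g(1.46)<0.071$. $\square$

**Proof of Theorem 4.1.** Average Lemmas 4.3 and 4.4 over the profile of an $\epsilon$-optimal solution, and use $E_\sigma\Delta\le K(0)\epsilon$. This gives the lower bounds.

For the upper bound in MAX 2-SAT, take a single clause and the uniform mixture of its three satisfying assignments. This solution is optimal. It has $p_1=p_2=p_3=\frac23$, so $R=\beta$.

For MAX DI-CUT, and hence for MAX 2-AND, take the path $x\to y\to z$ with equal weights. In any solution, the values of its two arcs are at most $\Pr[y=0]$ and $\Pr[y=1]$. So $SDP=OPT=\frac12$. Take the uniform mixture of the four optimal assignments $(1,0,*)$ and $(*,1,0)$. Each arc has $(p_1,p_2,p_4)=(\frac34,\frac12,\frac34)$, so (3) gives $R=\frac5{12}$. $\square$

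Freezing turns mixtures into mixtures. The theorem therefore remains true when all valid constraints are added to the relaxation. Freezing also helps when there are no triangle inequalities.

**Proposition 4.5** *The original MAX 2-SAT algorithm of [GW95], which uses no triangle inequalities, has performance ratio strictly larger than $\alpha_{GW}$.*

**Proof.** Formula (2) still holds, with the $p_i\in[0,1]$ defined by the inner products. Let $\Delta$ be the change caused by freezing at $\frac14$. Then $|\Delta|\le\frac32$, and $E_\sigma\Delta\le\epsilon$ for an $\epsilon$-optimal $\sigma$.

We have $h(p)\ge\alpha_{GW}p$, with equality only at $0$ and $t_0$. The angles $\pi h(p_i)$ satisfy the triangle inequality and have sum at most $2\pi$, and $h(t_0)>\frac23$. So $R-\alpha_{GW}\mathrm{val}$ vanishes only at $(0,0,0)$ and at the permutations of $(t_0,t_0,0)$.

Near $(0,0,0)$ we have $R\ge2\,\mathrm{val}$ and $\Delta=-\mathrm{val}$. Near the other zeros some literal is frozen to true, so $\Delta=1-\mathrm{val}\ge0.1$. Outside these neighborhoods, $R-\alpha_{GW}\mathrm{val}$ is bounded away from zero by compactness. Choosing first $\lambda>0$ and then $\eta>0$ small enough, we get $R+\lambda\Delta\ge(\alpha_{GW}+\eta)\mathrm{val}$ everywhere. Averaging completes the proof. $\square$

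## 5 Worst case instances for the algorithms of Feige and Goemans

A *rotation function* is a map $f:[0,\pi]\to[0,\pi]$ with $f(\pi-\theta)=\pi-f(\theta)$. The algorithms of [FG95] replace each vector $\cos\theta\,v_0+\sin\theta\,u$, where $u$ is a unit vector orthogonal to $v_0$, by $\cos f(\theta)\,v_0+\sin f(\theta)\,u$. They then apply hyperplane rounding. Suitable functions give local ratios of at least $0.931$ and $0.859$, found numerically ([FG95], see also [Zwi00]).

**Theorem 5.1** *There are an instance of MAX 2-SAT and an instance of MAX DI-CUT, each with $SDP=OPT$ and with an optimal solution that is a mixture, such that the following holds. For every rotation function, the expected value of the rounded solution is less than $0.9312\,OPT$ on the first instance, and less than $0.8608\,OPT$ on the second.*

We first collect some standard facts. In this section the weights are not normalized.

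Suppose that vectors $T_A$ with mean $\bar T$ are placed on the vertices of a $d$-regular graph with smallest eigenvalue $-\gamma d$. Then, for a random edge $AA'$,

$$E\langle T_A,T_{A'}\rangle\ \ge\ (1+\gamma)\|\bar T\|^2-\gamma\,E\|T_A\|^2. \tag{8}$$

For the Kneser graph of disjoint $k$-subsets of an $n$-set, $\gamma=k/(n-k)$ (see [Lov79]). If each $T_A$ is one of the vectors $v_{i,a}$ of a solution, then $\|T_A\|^2=\langle T_A,v_0\rangle$, so $\|\bar T\|\ge E\|T_A\|^2$.

For $0<t<1$, let $H_t(\phi)=\arcsin(t\sin\phi)$. This function is concave on $[0,\pi]$, since $H_t''=-t(1-t^2)\sin\phi\,(1-t^2\sin^2\phi)^{-3/2}$. In a mixture, the inner product of the normalized components orthogonal to $v_0$ of two literals is their correlation $\rho$. If both are rotated to the angle $\phi$ from $v_0$, the angle between them becomes $2H_t(\phi)$, where $t=\sqrt{(1-\rho)/2}$. Finally, by (3), two literals at angles $\phi_1,\phi_2$ from $v_0$, and at angle $\phi_3$ from each other, are both rounded to true with probability $1-(\phi_1+\phi_2+\phi_3)/(2\pi)$.

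**Proof of Theorem 5.1.** *MAX 2-SAT.* There is a variable $x_A$ for each 3-subset $A$ of an 8-set. For all disjoint $A,A'$ we take the clause $\bar x_A\vee\bar x_{A'}$, these having total weight 4, and the clause $x_A\vee x_{A'}$, these having total weight 1. Weights are uniform within each group. Each element $e$ defines an assignment, in which $x_A=1$ if and only if $e\in A$. Its value is $19/4$.

In any solution, let $T_A$ be the vector of the event $x_A=1$. Put $a=E\|T_A\|^2$ and $N=E\langle T_A,T_{A'}\rangle\ge0$. By (8), $N\ge\frac85a^2-\frac35a$. The unsatisfied weight is

$$1-2a+5N\ \ge\ 1-2a+\tfrac{10}3N\ \ge\ \tfrac14+\tfrac{16}3\big(a-\tfrac38\big)^2 .$$

Hence $SDP=OPT=19/4$, and the uniform mixture of the eight assignments is optimal.

In this mixture adjacent variables have correlation $-\frac35$. The literals $\bar x_A$ are rotated to the angle $\phi=f(\arccos\frac14)$. With $t=2/\sqrt5$, the two kinds of clauses are satisfied with probabilities $1-(\phi-H_t(\phi))/\pi$ and $(\phi+H_t(\phi))/\pi$. The expected value is therefore

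$$4+\big(5H_t(\phi)-3\phi\big)/\pi .$$

This concave function of $\phi$ has derivative zero at $\cos\phi=\frac38$. So the ratio is at most

$$\frac4{19}\Big(4+\frac{5\arccos(\sqrt5/4)-3\arccos(3/8)}{\pi}\Big)=0.93115\ldots.$$

*MAX DI-CUT.* There are vertices $s_A$ and $t_A$ for each 2-subset $A$ of a 6-set, and a vertex $y_B$ for each 3-subset $B$. The arcs come in four groups, with uniform weights within each group:

- $y_B\to t_A$ for $A\cap B=\emptyset$, of total weight 1;
- $s_A\to y_B$ for $A\subset B$, of total weight 1;
- $t_A\to t_{A'}$ for $A\cap A'=\emptyset$, of total weight $\frac12$;
- $s_A\to s_{A'}$ for $A\cap A'=\emptyset$, of total weight $\frac12$.

Each element $e$ defines an assignment, in which $t_A=1$ and $s_A=0$ exactly when $e\in A$, and $y_B=1$ exactly when $e\in B$. Its value is $\frac12+\frac12+\frac16+\frac16=\frac43$.

In any solution, let $T_A$, $F_A$ and $Y_B$ be the vectors of the events $t_A=1$, $s_A=0$ and $y_B=1$. Let $Z_B=2Y_B-v_0$, a unit vector. Denoting means by bars, put

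$$a=\tfrac12E\big(\|T_A\|^2+\|F_A\|^2\big),\qquad u=\tfrac12(\bar T+\bar F),\qquad d=\tfrac12(\bar T-\bar F).$$

Then $\|u\|\ge\langle u,v_0\rangle=a$. The value of the solution is $1-L+a-N$, where

$$L=E\langle Y_B,T_A\rangle+E\langle v_0-Y_B,F_A\rangle\ge0,\qquad N=\tfrac12E\langle T_A,T_{A'}\rangle+\tfrac12E\langle F_A,F_{A'}\rangle,$$

and each expectation is over the corresponding group of arcs. By (8),

$$N\ge\tfrac32\big(\|u\|^2+\|d\|^2\big)-\tfrac a2 .$$

The inclusion matrix of 2-subsets in 3-subsets of a 6-set has squared singular values $12$, $6$ and $2$. So both bipartite graphs between the $A$'s and the $B$'s have normalized second singular value $1/\sqrt2$. Using $\sqrt{\xi\zeta/2}\le\xi/6+3\zeta/4$, we get

$$\big|E\langle Z_B,T_A\rangle-\langle\bar Z,\bar T\rangle\big|\ \le\ \tfrac16\big(1-\|\bar Z\|^2\big)+\tfrac34\big(E\|T_A\|^2-\|\bar T\|^2\big),$$

and likewise for $F$. Since $L=a+\frac12E\langle Z_B,T_A\rangle-\frac12E\langle Z_B,F_A\rangle$, it follows that

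$$L\ \ge\ a+\langle\bar Z,d\rangle-\tfrac16\big(1-\|\bar Z\|^2\big)-\tfrac34\big(a-\|u\|^2-\|d\|^2\big)\ \ge\ \tfrac a4-\tfrac16+\tfrac34\|u\|^2-\tfrac34\|d\|^2 .$$

The last step uses $\langle\bar Z,d\rangle+\frac16\|\bar Z\|^2\ge-\frac32\|d\|^2$. Combining these bounds, $N+\frac23L\ge2a^2-\frac a3-\frac19$. So the value is at most

$$1+a-N-\tfrac23L\ \le\ \tfrac43-2\big(a-\tfrac13\big)^2 .$$

Hence $SDP=OPT=\frac43$, and the uniform mixture of the six assignments is optimal.

In this mixture the $y_B$ are unbiased, so they are not rotated. The literals $s_A$ and $\bar t_A$ are rotated to the angle $\phi=f(\arccos\frac13)$. The two literals of an arc in the first two groups have correlation $1/\sqrt2$, and the arc is cut with probability $\frac12-(\phi-H_{1/\sqrt2}(\phi))/(2\pi)$. The endpoints of an arc in the last two groups have correlation $-\frac12$, and the arc is cut with probability $H_{\sqrt3/2}(\phi)/\pi$. The expected value is therefore $1+J(\phi)/\pi$, where

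$$J(\phi)=H_{1/\sqrt2}(\phi)+H_{\sqrt3/2}(\phi)-\phi .$$

The function $J$ is concave. We have $J(1.12)<0.4638$, $0<J'(1.12)<0.002$ and $J'(1.125)<0$. Thus $J<0.4639$ everywhere, and the ratio is less than $\frac34(1+0.4639/\pi)<0.8608$. $\square$

The instances do not depend on $f$, so the bounds also hold when the rotation function is chosen at random.

## 6 Concluding remarks

For continuous local roundings of the basic relaxation, the only thing a local analysis overlooks is the optimality of the solution, and one move is enough to account for it. In the case of hyperplane rounding the effect is large. Of the improvement from $0.796$ to $0.859$ that rotations bring to the analysis of MAX DI-CUT, more than half is already achieved by the unrotated algorithm.

Several questions remain. Theorem 5.1 does not decide whether the analysis of a particular rotation function is exactly tight. By Corollary 3.4, for a continuous algorithm this depends on whether its worst configurations support a stationary distribution. The exact ratios of the MAX 2-SAT and MAX DI-CUT algorithms of [GW95] without triangle inequalities are also unknown, since their vectors need not come from local distributions. Finally, valid constraints never raise the performance ratio of a continuous local algorithm. It would be interesting to find a natural algorithm whose ratio they strictly lower.
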